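# On the convergence of the modified Brown algorithm for singular nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ge, Xia and Liu assert that their modified Brown algorithm converges locally and Q-quadratically to a singular solution $x^*$ of $F(x)=0$, provided that $F'$ is Lipschitz near $x^*$ and $F'(x^*)$ has no zero row. This theorem is false, so it cannot be proved at full strength. We give a quadratic system with a unique solution on which the error decays like $1/k$. We then derive two corrected theorems from one short error formula. Under the original hypotheses, the asserted conclusion holds for an idealized algorithm whose space transformation is centred at the unknown $x^*$. Under an additional local error bound, the actual algorithm converges locally and Q-quadratically to a nearby solution, in general not $x^*$. Without that bound, some sequences starting arbitrarily near $x^*$ either leave a fixed neighbourhood or fail to converge superlinearly to a solution.

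*MSC:* 65H10.

*Keywords:* Singular nonlinear system; Brown algorithm; Rank defect; Local error bound; Q-quadratic convergence; Counterexample

## 1. Introduction

Let $x^*\in\mathbb R^n$ be a solution of

$$F(x)=(f_1(x),\dots,f_n(x))^{\mathrm T}=0. \tag{1.1}$$

We study the case in which $F'$ is Lipschitz near $x^*$ and $J=F'(x^*)$ satisfies

$$\operatorname{rank}J=m=n-r,\quad r\ge1,\qquad \nabla f_i(x^*)\ne0\quad(1\le i\le n). \tag{1.2}$$

Newton's method generally loses its quadratic rate at such a point; see Griewank [6]. Faster convergence can be recovered under further hypotheses by extended systems [7], tensor models [10] or deflation [8]. For nonisolated solutions, quadratic convergence to some nearby solution is known for the Levenberg–Marquardt method under a local error bound [11], and for Zeng's truncated-rank Newton iteration at semiregular zeros [12].

Ge, Xia and Liu [5] combine a transformation of the variables with Brent's form [3] of Brown's method [4]. Their Theorem 3.1 asserts that, with no further hypothesis, every sequence starting near $x^*$ converges Q-quadratically to $x^*$. The underlying iteration is the following *sweep* through a system $g=(g_1,\dots,g_n)^{\mathrm T}$.

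**Algorithm 1.1.** Given $x$ and $h\neq0$, put $y_1=x$. For $j=1,\dots,n$, take an orthonormal basis $U_j$ of $\{d_1,\dots,d_{j-1}\}^\perp$ and set

$$d_j=\sum_{u\in U_j}\frac{g_j(y_j+hu)-g_j(y_j)}{h}\,u,\qquad y_{j+1}=y_j-\frac{g_j(y_j)}{\|d_j\|^2}\,d_j. \tag{1.3}$$

Return $x^+=y_{n+1}$.

In the Householder notation of [5], $U_j$ consists of the last $n-j+1$ columns of $Q_j$, and $d_j=Q_j\overline a_j=s_jQ_{j+1}e_j$. Our results hold for every choice of the bases.

Local convergence of such methods at regular solutions is classical [1,3,4,9], and Lemma 3.1 is a uniform version of that result, proved here in full. What we add is the error formula (3.2) for the modified algorithm, its consequences, and the counterexamples. We know of no earlier correction of [5].

Section 2 describes the algorithm. Section 3 proves the corrected theorems, using no lemma of [3] or [5]. Section 4, which can be read directly after Section 2, disproves the original theorem and locates the gap in its proof.

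## 2. The modified Brown algorithm

Let the columns of $N$ and $E$ be bases of $\ker J$ and $\ker J^{\mathrm T}$. As in [5], fix $P,Q\in\mathbb R^{n\times r}$ with $P^{\mathrm T}N$ and $Q^{\mathrm T}E$ nonsingular. We call such a pair *admissible*.

The matrix $J+QP^{\mathrm T}$ is nonsingular. Indeed, if it annihilates $w$, multiplication by $E^{\mathrm T}$ gives $P^{\mathrm T}w=0$. Then $w\in\ker J$, and so $w=0$. Consequently

$$V^*=(v_1^*,\dots,v_r^*)=(J+QP^{\mathrm T})^{-1}Q=N(P^{\mathrm T}N)^{-1}, \tag{2.1}$$

and the $v_s^*$ form a basis of $\ker J$.

Write $\operatorname{vol}(c_1,\dots,c_j)$ for the square root of the Gram determinant of $c_1,\dots,c_j$. Fix $K>0$, and fix $\varepsilon^*>0$ smaller than every nonzero volume formed from the gradients $\nabla f_i(x^*)$.

**Algorithm 2.1** (Ge, Xia and Liu). For $k=0,1,\dots$, put $x=x_k$ and do the following.

*Step 0:* If $F(x)=0$, stop. Otherwise choose $0<|h|\le K\|F(x)\|$ and take the centre $z=x$.

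*Step 1:* Begin a sweep from $x$ with $g_j=f_j$. If $\|d_1\|\cdots\|d_j\|<\varepsilon^*$, reject $f_j$ without taking a step, and exchange it with the last equation not previously rejected. Continue until only rejected equations remain. These stay rejected in later iterations. By Lemma 3.2, exactly $m$ equations are accepted near $x^*$.

*Step 2:* Let $a_j$ be the forward-difference gradient of $f_j$, with increment $h$, at one of the points $y_i$ already found. With $A=(a_1,\dots,a_n)^{\mathrm T}$, compute $(v_1,\dots,v_r)=(A+QP^{\mathrm T})^{-1}Q$.

*Step 3:* Finish the sweep with

$$g_{m+s}(y)=f_{m+s}\bigl(z+G_s(y-z)\bigr),\qquad G_s=\frac{a_{m+s}v_s^{\mathrm T}}{\|a_{m+s}\|^2},\qquad 1\le s\le r, \tag{2.2}$$

and put $x_{k+1}=x^+$.

We also consider the following variant. It uses $x^*$ and is therefore not a numerical method.

**Algorithm 2.2** (idealized). Replace Step 0 by: if $x=x^*$, stop; otherwise choose $0<|h|\le K\|x-x^*\|$ and take $z=x^*$.

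**Remark.** (1) Since the claims are asymptotic, the stopping tolerance is zero, and a sequence that stops is continued as a constant. The rule $h=O(\|F(x)\|)$ of [5] is applied also at $k=0$. As in the analysis in [5], the functions (2.2) are formed from the original $F$ at every iteration.

(2) We have resolved two small inconsistencies in the printed algorithm. Its threshold is specified through Gram determinants, although the tested product approximates their square roots. Also, if the last candidate of the first sweep is rejected, the printed instructions use it once without transformation. Neither point affects the examples of Section 4: their Gram determinants are $0$ or $1$, and their last candidate is accepted.

## 3. Convergence analysis

We use the Euclidean norm and its operator norm, and write $\delta=\|x-x^*\|$. Outside Lemma 3.1, constants in $O(\cdot)$ depend only on $F$, $x^*$ and the fixed parameters. The hypotheses are those of [5].

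**Basic assumptions:**

(A) $F'$ is Lipschitz on a ball $B(x^*,r_0)$.

(B) Condition (1.2) holds.

Assumption (C) of [5] only names a maximal independent set of rows of $J$, and imposes no further restriction.

**Lemma 3.1.** *Suppose that $g'$ is bounded by $L$ and $L$-Lipschitz on $B(x,R)$, and that the least singular value of $g'(x)$ is at least $\sigma>0$. If $\omega=\|g(x)\|+|h|$ is small enough, then the sweep is defined and*

$$y_j-x=O(\omega)\quad(1\le j\le n+1),\qquad g(x^+)=O(\omega^2).$$

*The threshold for $\omega$ and the constants depend only on $n,L,R,\sigma$.*

**Proof.** Suppose inductively that $y_1,\dots,y_j$ are defined and lie within $O(\omega)$ of $x$. For $i\le j$, let $c_i$ be $d_i$ plus the orthogonal projection of $\nabla g_i(x)$ onto $\operatorname{span}\{d_1,\dots,d_{i-1}\}$. Each difference quotient in $d_i$ equals $\nabla g_i(x)^{\mathrm T}u+O(\omega)$, so

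$$c_i=\nabla g_i(x)+O(\omega). \tag{3.1}$$

By construction, $d_1,\dots,d_j$ is the Gram–Schmidt orthogonalization of $c_1,\dots,c_j$. Thus $d_j=\sum_{i\le j}\lambda_ic_i$ with $\lambda_j=1$, and

$$\|d_j\|\ge(\sigma-O(\omega))\|\lambda\|\ge\sigma/2 .$$

Since $g_j(y_j)=O(\omega)$, the next step is defined and has length $O(\omega)$. This completes the induction.

All steps after the $j$th are orthogonal to $c_j$, and $c_j^{\mathrm T}d_j=\|d_j\|^2$. Hence $g_j(y_j)+c_j^{\mathrm T}(x^+-y_j)=0$. By the mean value theorem, for some $\zeta$ between $y_j$ and $x^+$,

$$g_j(x^+)=(\nabla g_j(\zeta)-c_j)^{\mathrm T}(x^+-y_j)=O(\omega^2).\qquad\square$$

**Lemma 3.2.** *Assume (A) and (B), and let $\delta$ be small. In either algorithm, Step 1 accepts $m$ equations whose gradients at $x^*$ are independent. The resulting order of the equations is the same for all such $x$ and $h$. In this order,*

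$$M=(\nabla f_1(x^*),\dots,\nabla f_m(x^*),v_1^*,\dots,v_r^*)^{\mathrm T}$$

*is nonsingular, $g'(x)=M+O(\delta)$, and $g$ satisfies the hypotheses of Lemma 3.1 with fixed $L,R,\sigma$.*

**Proof.** In both algorithms $h=O(\delta)$. Suppose the equations $f_1,\dots,f_{j-1}$ accepted so far have independent gradients at $x^*$. Complete them to a square system by functions $w^{\mathrm T}(y-x)$, where $w$ runs through an orthonormal basis of the orthogonal complement of those gradients. Lemma 3.1, applied to this system, gives $y_i-x=O(\delta)$ for $i\le j$.

The derivation of (3.1) needs only this estimate and (A), so it also applies to the candidate $f_j$. Therefore

$$\|d_1\|\cdots\|d_j\|=\operatorname{vol}(c_1,\dots,c_j)\longrightarrow\operatorname{vol}(\nabla f_1(x^*),\dots,\nabla f_j(x^*))\qquad(\delta\to0).$$

For small $\delta$, a candidate is thus accepted exactly when its gradient at $x^*$ is independent of those already accepted. This proves the claims about Step 1. The same completion gives $y_i-x=O(\delta)$ for $i\le m+1$.

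The rows of $M$ are a basis of $(\ker J)^\perp$ followed by a basis of $\ker J$, so $M$ is nonsingular. Moreover $A=J+O(\delta)$, whence $v_s=v_s^*+O(\delta)$. By (B), the $a_j$ are bounded away from zero, so the $G_s$ are bounded. Hence $g'$ is uniformly bounded and Lipschitz on a ball of fixed radius about $x$. Finally,

$$\nabla g_{m+s}(x)=v_s\,\frac{a_{m+s}^{\mathrm T}\nabla f_{m+s}(z+G_s(x-z))}{\|a_{m+s}\|^2}=v_s^*+O(\delta).\qquad\square$$

From now on we use this order. Write $F=(F_1,F_2)$, where $F_1$ consists of the $m$ accepted equations, and put

$$\Pi=I-M^{-1}J.$$

The first $m$ rows of $M\Pi=M-J$ vanish, so $\Pi$ maps into $\ker J$. It also fixes every vector of $\ker J$. Thus $\Pi$ is a projection onto $\ker J$.

The next lemma says that, to first order, the new error is the projected error of the centre.

**Lemma 3.3.** *Assume (A) and (B). For small $\delta$, an iteration of either algorithm is defined and satisfies*

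$$x^+-x^*=\Pi(z-x^*)+O(\delta^2). \tag{3.2}$$

*For Algorithm 2.1 we also have*

$$x^+-x=O(\|F(x)\|),\qquad F_1(x^+)=O(\|F(x)\|^2). \tag{3.3}$$

**Proof.** The transformation in (2.2) fixes $z$, so $g(z)=F(z)$. Hence $g(x)=O(\delta)$, and Lemma 3.1 applies with $\omega=O(\delta)$. It gives $x^+-x=O(\delta)$ and $g(x^+)=O(\delta^2)$. On the other hand, $g'=M+O(\delta)$ between $z$ and $x^+$, so

$$g(x^+)=F(z)+M(x^+-z)+O(\delta^2)=J(z-x^*)+M(x^+-z)+O(\delta^2).$$

Multiplication by $M^{-1}$ gives (3.2).

In Algorithm 2.1 we have $g(x)=F(x)$, and so $\omega=O(\|F(x)\|)$. Since the first $m$ components of $g$ form $F_1$, Lemma 3.1 gives (3.3). $\square$

**Theorem 3.1** (Idealized algorithm). *Assume (A) and (B). There is $\tau>0$ such that, for every $x_0\in B(x^*,\tau)$, the sequence of Algorithm 2.2 converges Q-quadratically to $x^*$.*

**Proof.** With $z=x^*$, formula (3.2) reads $\|x^+-x^*\|\le C\delta^2$ for $\delta<\rho$, with suitable $C,\rho>0$. Take $\tau=\min\{\rho,1/(2C)\}$. $\square$

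The behaviour of the actual algorithm depends on whether the rejected equations are locally redundant:

(D) For all $y$ near $x^*$, $F_1(y)=0$ implies $F(y)=0$.

Near $x^*$, the zeros of $F_1$ form a manifold of dimension $r\ge1$. Hence (D) fails whenever $x^*$ is an isolated solution.

**Theorem 3.2** (Actual algorithm). *Assume (A) and (B), and let $\{x_k\}$ be generated by Algorithm 2.1.*

1. *As $x_0\to x^*$ with $0\ne x_0-x^*\in\ker J$, we have $\|x_1-x^*\|/\|x_0-x^*\|\to1$.*

2. *If (D) holds, there is $\tau>0$ such that, for every $x_0\in B(x^*,\tau)$, the sequence converges Q-quadratically to a solution $\bar x$ with*
$$\bar x-x^*=\Pi(x_0-x^*)+O(\|x_0-x^*\|^2). \tag{3.4}$$

3. *If (D) fails, there are $\rho>0$ and starting points $x_0$ arbitrarily near $x^*$ such that $\|F(x_k)\|\ge c\,2^{-k}$, with $c=c(x_0)>0$, as long as the iterates remain in $B(x^*,\rho)$. Such a sequence cannot both remain in this ball and converge Q-superlinearly to a solution.*

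**Proof.** If $F(x)=0$, then $x^+=x$ and $J(x-x^*)=O(\delta^2)$. So (3.2), with $z=x$, and (3.3) remain true when the algorithm stops.

(1) Here $\Pi(x_0-x^*)=x_0-x^*$, and the claim follows from (3.2).

(2) The map $\Phi(y)=(F_1(y),V^{*\mathrm T}(y-x^*))$ has derivative $M$ at $x^*$, so it has a Lipschitz local inverse. For $y$ near $x^*$, put $\hat y=\Phi^{-1}(0,V^{*\mathrm T}(y-x^*))$. Then $F(\hat y)=0$ by (D), and

$$\|y-\hat y\|=O(\|F_1(y)\|). \tag{3.5}$$

It follows that $F(y)=O(\|F_1(y)\|)$. By (3.3), there are $C>0$ and $\rho\in(0,r_0)$ such that, for $x\in B(x^*,\rho)$,

$$\|x^+-x\|\le C\|F(x)\|,\qquad \|F(x^+)\|\le C\|F(x)\|^2\le\tfrac12\|F(x)\|.$$

Choose $\tau$ so that $\|x_0-x^*\|+2C\|F(x_0)\|<\rho$ on $B(x^*,\tau)$. Summing the steps shows that the iterates stay in $B(x^*,\rho)$ and converge to a solution $\bar x$, with

$$\|x_{k+1}-\bar x\|\le2C\|F(x_{k+1})\|\le2C^2\|F(x_k)\|^2=O(\|x_k-\bar x\|^2).$$

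In particular $\bar x-x_1=O(\|F(x_0)\|^2)$, and (3.4) follows from (3.2).

(3) Choose a matrix $\Lambda$ with $F_2'(x^*)=\Lambda F_1'(x^*)$, and put $\varphi=F_2-\Lambda F_1$. Then $\varphi'(y)=O(\|y-x^*\|)$. Suppose that

$$\|F_1(x)\|\le\|\varphi(x)\|,\qquad\varphi(x)\ne0. \tag{3.6}$$

Then $\|F(x)\|$ is both $O(\delta)$ and $O(\|\varphi(x)\|)$. By (3.3), the vectors $F_1(x^+)$ and $\varphi(x^+)-\varphi(x)$ are both $O(\delta\|\varphi(x)\|)$. For $\delta$ below some $\rho\in(0,r_0)$, therefore,

$$\|F_1(x^+)\|\le\tfrac12\|\varphi(x)\|\le\|\varphi(x^+)\|,$$

and (3.6) passes to $x^+$.

Since (D) fails, there are points $x_0$ arbitrarily near $x^*$ with $F_1(x_0)=0$ and $F(x_0)\neq0$. They satisfy (3.6). While the iterates remain in the ball, we obtain

$$(1+\|\Lambda\|)\|F(x_k)\|\ge\|\varphi(x_k)\|\ge2^{-k}\|\varphi(x_0)\|.$$

If they remain there and converge to a solution $\bar x$, the Lipschitz continuity of $F$ gives $\|x_k-\bar x\|\ge c'2^{-k}$ with $c'>0$. This excludes superlinear convergence. $\square$

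**Remark.** (1) Condition (D) is equivalent to the local error bound $\operatorname{dist}(y,F^{-1}(0))=O(\|F(y)\|)$; compare Behling and Iusem [2]. One direction is (3.5). Conversely, assume the bound, let $F_1(y)=0$, and let $\bar y$ be a solution nearest to $y$. Then

$$\|F(y)\|=\|\varphi(y)-\varphi(\bar y)\|=O(\|y-x^*\|\,\|F(y)\|),$$

which forces $F(y)=0$ for $y$ near $x^*$.

(2) The summation in part 2 is the usual argument for nonisolated solutions [11,12]. Invariant regions around the null space, as in part 3, are familiar from the study of Newton's method at singular points [6].

## 4. Counterexamples

Let $n\ge3$ and $x^*=0$. Write $x=(\xi_1,\dots,\xi_n)^{\mathrm T}$, and let $e_i$ be the coordinate vectors. Both examples satisfy all the hypotheses of [5], with $r=1$ and $\ker J=\mathbb Re_2$. The vectors $P=p$ and $Q=q$ are admissible exactly when $p_2\ne0$ and $q_1\ne q_2$, and then $v_1^*=e_2/p_2$. We allow any such pair and any $\varepsilon^*\in(0,1)$.

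**Example 4.1** (The limit need not be $x^*$). Let

$$F(x)=(\xi_1,\ \xi_1,\ \xi_3,\dots,\xi_n)^{\mathrm T}.$$

Every point $te_2$ is a solution, so the algorithm stops when started there. This already contradicts [5, Theorem 3.1].

Moreover, each of these solutions satisfies the hypotheses, and they cannot each attract a whole neighbourhood. Thus no iteration defined without knowledge of $x^*$ can have the asserted property under (A)–(C) alone.

**Example 4.2** (Sublinear convergence to a unique solution). Let

$$F(x)=(\xi_1,\ \xi_1+\xi_2^2,\ \xi_3,\dots,\xi_n)^{\mathrm T},$$

whose only zero is $0$. We compute one iteration from $x=te_2$, with $t$ and $h$ small and nonzero.

The first equation gives $d_1=e_1$. The second gives $d_2=O(|t|+|h|)$, so it is rejected and moved to position $n$. The other equations are linear and are accepted. All accepted equations vanish at $x$, so $y_1=\dots=y_n=x$. The only direction left is $\pm e_2$.

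Step 2 gives $a_n=e_1+be_2$ with $b=2t+h$, and $v_1=e_2/p_2+O(|t|+|h|)$. Put $\lambda=v_1^{\mathrm T}e_2/(1+b^2)$. By (2.2),

$$g_n(x+we_2)=\lambda w+(t+b\lambda w)^2 .$$

Hence $g_n(x)=t^2$ and $d_n=\gamma e_2$, where

$$\gamma=\lambda(1+2tb)\pm b^2\lambda^2h=1/p_2+O(|t|+|h|).$$

The new iterate is $t^+e_2$, with

$$t^+=t-t^2/\gamma=t-p_2t^2\bigl(1+O(|t|+|h|)\bigr). \tag{4.1}$$

Now start from $x_0=t_0e_2$ with $p_2t_0>0$ arbitrarily small, and put $\theta_k=p_2t_k$. Since $|h_k|\le Kt_k^2$, formula (4.1) gives

$$\theta_{k+1}=\theta_k-\theta_k^2+O(\theta_k^3).$$

Thus $\theta_k$ stays positive and decreases to $0$, and $1/\theta_{k+1}-1/\theta_k\to1$. It follows that

$$\|x_k-x^*\|\sim\frac1{|p_2|\,k},\qquad \frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to1 .$$

The convergence is not even linear.

The conclusion is unchanged if $h_0$ is merely small, as [5] permits. Also, (4.1) is uniform on compact sets of admissible pairs, so redrawing $p,q$ from such a set at each iteration still gives $t^+/t=1+O(|t|)$.

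### 4.1. Comparison with the original argument

The proof in [5] works with the auxiliary system

$$T=(f_1,\dots,f_m,T_{m+1},\dots,T_n)^{\mathrm T},\qquad T_{m+s}(y)=f_{m+s}\bigl(x^*+G_s^*(y-x^*)\bigr),$$

where $G_s^*$ is the limit of $G_s$ as $\delta\to0$. This system is centred at $x^*$ and satisfies $T(x^*)=0$ and $T'(x^*)=M$. The algorithm, however, uses the system $g$ centred at $x_k$.

Lemma 3.8 of [5] compares gradients and increments of these functions, but not their values. The passage to inequality (3.8) of [5] then treats the step as if it had been computed from the values of $T$. In fact,

$$g_{m+s}(x_k)-T_{m+s}(x_k)=\bigl(\nabla f_{m+s}(x^*)-v_s^*\bigr)^{\mathrm T}(x_k-x^*)+O(\|x_k-x^*\|^2).$$

The coefficient of the linear term is never zero, because $v_s^*$ is nonzero and orthogonal to $\nabla f_{m+s}(x^*)$. A first-order term is therefore lost. By Theorem 3.2(1), the resulting uniform quadratic estimate (3.13) of [5] fails for every system satisfying (A) and (B).

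Centring at $x^*$ removes this term. Theorem 3.1 is the corresponding valid statement, and Lemmas 3.1–3.3 prove it in place of the nine lemmas of [5] and the estimates imported there from [3]. For the algorithm that can actually be run, the valid statement is Theorem 3.2.
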